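\documentclass[10pt]{article}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{assumptions}{Assumptions A}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathcal C}
\newcommand{\F}{\mathcal F}
\newcommand{\Q}{\mathcal Q}
\newcommand{\A}{\mathcal A}
\newcommand{\U}{\mathcal U}
\newcommand{\X}{\mathcal X}
\newcommand{\Z}{\mathcal Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\fin}{f_{\mathrm{in}}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\tn}[1]{{|\!|\!|#1|\!|\!|}}

\title{Optimal control of the coagulation-fragmentation equation\\ with unbounded coagulation kernels}
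\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study an optimal control problem, introduced by Sartor, in which a scalar control multiplies the coagulation kernel $K$. Sartor obtained an adjoint formula for the gradient and a Pontryagin minimum principle for bounded $K$. For power-law fragmentation with rate $\alpha_0x^\lambda$, where $\alpha_0>0$ and $0<\lambda\le1$, we prove both results for kernels satisfying $K(x,y)\le K_0(1+x+y)^\gamma$ with $\gamma<1+\lambda$. If $x|\partial_xK|$ obeys the same bound, the initial datum only needs finite number and mass. For merely measurable kernels we impose an explicit moment condition, under which the gradient is also Lipschitz in $L^2$ whenever the differential of the terminal cost is Lipschitz on bounded sets. This condition asks for nothing beyond finite number and mass in the class of unbounded kernels for which Sartor proved that optimal controls exist. The range of $\gamma$ cannot be enlarged: at $\gamma=1+\lambda$, large controls can destroy mass conservation. Under the same assumptions on the dynamics, we obtain optimal controls for terminal costs that are only lower semi-continuous in norm, and an algebraic error bound for truncation of the kernel.
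\end{abstract}

\section{Introduction}

The coagulation-fragmentation equation models a population of clusters that merge in pairs and break apart. If $f(t,x)$ is the density of clusters of size $x>0$ at time $t$, it reads $\partial_tf=\C f+\F f$, where
\begin{align*}
\C f(x)&=\frac12\int_0^xK(y,x-y)f(y)f(x-y)\,dy-f(x)\int_0^\infty K(x,y)f(y)\,dy,\\
\F f(x)&=-\alpha(x)f(x)+\F_gf(x),\qquad \F_gf(x)=\int_x^\infty\alpha(y)b(x,y)f(y)\,dy.
\end{align*}
Here $K$ is the coagulation kernel, $\alpha$ the break-up rate and $b$ the daughter distribution. The general theory is presented in \cite{BLL}.

\subsection{Motivations}

In aerosols and polymer reactors, the available actuators act to a first approximation by rescaling the collision frequency. Sartor \cite{Sartor} formulated the resulting control problem and proved that it has a solution when
\begin{equation}\label{eq:sartor}
K(x,y)\le K_0(1+x)^\mu(1+y)^\mu,\qquad \alpha(x)=\alpha_0x^\lambda,\qquad 0\le\mu<\lambda<1 .
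\end{equation}
His gradient formula and minimum principle \cite[Theorems 4.1 and 4.2]{Sartor} require in addition that $K$ be bounded, so that $\C$ is a differentiable map of the state space into itself.

Many standard kernels are unbounded. Examples are the additive, shear, product and gravitational kernels
\begin{equation}\label{eq:examples}
x+y,\qquad (x^{1/3}+y^{1/3})^3,\qquad (xy)^\mu,\qquad (x^{1/3}+y^{1/3})^2\,|x^{2/3}-y^{2/3}| .
\end{equation}
The first, second and fourth do not even satisfy \eqref{eq:sartor}. Our aim is to derive optimality conditions for such kernels without truncating them.

\subsection{The optimal control problem}

Fix $T>0$, $w\ge0$ and $0\le u_{\min}\le1\le u_{\max}<\infty$ with $u_{\min}<u_{\max}$. Let
\[
\U=\{u\in L^2(0,T):\ u_{\min}\le u\le u_{\max}\text{ a.e.}\}.
\]
The state $f_u$ associated with $u\in\U$ solves
\begin{equation}\label{eq:cf}
\partial_tf=u(t)\,\C f+\F f,\qquad f(0)=\fin .
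\end{equation}
Given a terminal cost $\psi$, the problem is
\begin{equation}\tag{OCP}\label{eq:ocp}
\inf_{u\in\U}J(u),\qquad J(u)=\frac w2\int_0^T(u(t)-1)^2\,dt+\psi(f_u(T)).
\end{equation}
The model example is $\psi(f)=\pm\int_{x_{\min}}^{x_{\max}}f\,dx$.

\subsection{Contributions and related work}

\subsubsection{Related work}

The closest work is \cite{Sartor}, and we know of no minimum principle for \eqref{eq:ocp} with an unbounded kernel. Adjoint-based optimisation for pure fragmentation is studied in \cite{Das}. For pure coagulation, Kolokoltsov \cite{Kolokoltsov} differentiated the solution with respect to the initial datum; see \cite{BC} for a family of singular kernels. Bailleul \cite{Bailleul} used a backward dual equation to differentiate with respect to finitely many parameters of a kernel $K\le\phi(x)\phi(y)$, with $\phi$ subadditive. His theorem requires $\phi^{4+\varepsilon}$ to be integrable against the datum, and holds while that moment stays finite.

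The creation of moments by strong fragmentation goes back to \cite{Carr,daCosta}. For sums of products of powers with exponents in $[0,1]$, the role of the homogeneity $1+\lambda$ as the threshold for gelation is known from \cite{EMP,ELMP}. Uniqueness under \eqref{eq:sartor} is treated in \cite{Giri}, and a semigroup approach to unbounded kernels in \cite{Banasiak}.

We borrow two further ideas. One is the sign cancellation in weighted $L^1$ estimates for coagulation \cite{Stewart90,Norris}. The other is to estimate a primitive of the difference of two solutions. This was done for coagulation by Fournier and Lauren\c{c}ot \cite{FL}, for coagulation with bounded fragmentation kernels by Cepeda \cite{Cepeda}, and for growth-fragmentation in \cite{PR,LP}.

\subsubsection{Main contributions}

We work under Assumptions A of Section~\ref{sec:ass}. The fragmentation is of power-law type, with $\alpha_0>0$ and $0<\lambda\le1$, and $K\le K_0(1+x+y)^\gamma$ with $\gamma<1+\lambda$. There are two cases. In case (L), $x|\partial_xK|$ satisfies the same bound as $K$, and the datum has finite number and mass. In case (M), $K$ is only measurable, and the datum has a finite moment of an explicit order. Under \eqref{eq:sartor} with $\alpha_0>0$, case (M) holds for all data of finite number and mass.

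\begin{enumerate}
\item \textbf{Gradient formula and minimum principle.} In both cases the adjoint equation is well-posed, it represents the derivative of $J$ for differentiable $\psi$, and locally optimal controls satisfy the minimum principle (Theorems~\ref{thm:grad} and \ref{thm:pmp}).
\item \textbf{Lipschitz continuity of the gradient.} In case (M) the gradient is Lipschitz in $L^2(0,T)$ if $D\psi$ is Lipschitz on bounded sets. Thus, when $\alpha_0>0$, the boundedness hypothesis in \cite[Theorems 4.1 and 4.2]{Sartor} can be dropped with nothing assumed in its place.
\item \textbf{Existence and stability.} Weak convergence of controls implies norm convergence of final states, with every polynomial weight. Hence the weak continuity hypotheses on $\psi$ in \cite{Sartor} can be replaced by their counterparts in norm, both for existence and for truncation of $K$. The truncation error in the final state is algebraically small (Section~\ref{sec:oc}).
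\item \textbf{Sharpness of the growth condition.} For $K=(1+x+y)^{1+\lambda}$, large constant controls admit no mass-conserving solution (Proposition~\ref{prop:sharp}).
\end{enumerate}

The difficulty lies near $t=0$. With the usual weight $1+x$, estimates for the linearised equation and for the gradient involve the moment of order $1+\mu$. For data of finite mass the available bound on this moment is $O(t^{-\mu/\lambda})$, which is integrable only for $\mu<\lambda$ and square integrable only for $\mu<\lambda/2$. We use instead the fact that a change of control produces a perturbation of \emph{zero mass}. On such perturbations, fragmentation is dissipative in norms of order $p\in(1-\lambda,1)$ built from the tail of the mass distribution. Working below order one removes the obstruction.

\section{The controlled coagulation-fragmentation equation}

This section contains the setting, the estimates for the linearised dynamics and the construction of the state.

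\subsection{Functional setting}

For $q\ge0$ let $X_q=L^1((0,\infty),(1+x)^qdx)$, with norm $\|\cdot\|_q$. The space $X_1$ is the space $X_{0,1}$ of \cite{Sartor}. The dual $X_q^*$ consists of the functions $\varphi$ with $\varphi/(1+x)^q\in L^\infty$, and $\langle\varphi,v\rangle=\int\varphi v\,dx$. Set
\[
M_1(v)=\int_0^\infty xv\,dx,\qquad \X=\bigcap_{q\ge0}X_q,\qquad \Z=\{v\in\X:\ M_1(v)=0\}.
\]
For $v\in\Z$ and $q\ge0$ we introduce the mass tail and its weighted norms,
\[
V_v(x)=\int_x^\infty yv(y)\,dy=-\int_0^xyv(y)\,dy,\qquad [v]_q=\int_0^\infty x^{q-2}|V_v(x)|\,dx .
\]
Fubini's theorem, applied to the first expression for $q>1$ and to the second for $q<1$, gives
\begin{equation}\label{eq:tail}
[v]_q\le|1-q|^{-1}\|v\|_q\qquad(q\ne1).
\end{equation}
For $0\le r<q$ and $\varepsilon>0$, a pointwise comparison of the weights gives
\begin{equation}\label{eq:interp}
\|v\|_r\le\varepsilon\|v\|_q+C_\varepsilon\|v\|_0,\qquad [v]_r\le\varepsilon[v]_q+C_\varepsilon\|v\|_0 .
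\end{equation}

A curve $v:[s,T]\to\X$ is called \emph{regular} if it is a Bochner primitive of a function $\partial_tv$ that belongs to $L^\infty(s,T;X_q)$ for every $q$. For such a curve and a weight $W\ge0$ of polynomial growth, $\int W|v|\,dx$ is absolutely continuous, with derivative $\int W\sgn(v)\partial_tv\,dx$. If $v$ takes values in $\Z$, then by \eqref{eq:tail} the same rule applies to $V_v$ in $L^1(x^{q-2}dx)$.

Constants $C,c>0$ may depend on the data and on the exponents involved. They never depend on the control or on a truncation level.

\subsection{The notion of solution and standing assumptions}\label{sec:ass}

\begin{assumptions}\leavevmode
\begin{enumerate}[label=\textbf{(A\arabic*)}]
\item $\alpha(x)=\alpha_0x^\lambda$ and $b(x,y)=\frac{2+\nu}{y}(x/y)^\nu\one_{(0,y)}(x)$, where $\alpha_0>0$, $0<\lambda\le1$ and $-1<\nu\le0$.
\item $K$ is measurable and symmetric, and $0\le K(x,y)\le K_0(1+x+y)^\gamma$ with $0\le\gamma<1+\lambda$.
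\item $\fin$ is nonnegative and nonzero, and belongs to $X_m$ for a given $m\ge1$.
\item One of the following holds.
\begin{itemize}
\item[\textbf{(L)}] For every $y$, $K(\cdot,y)$ is locally Lipschitz on $(0,\infty)$ and $x|\partial_xK(x,y)|\le K_0(1+x+y)^\gamma$ for a.e.\ $x$.
\item[\textbf{(M)}] $K(x,y)\le K_1(1+x)^\mu(1+y)^\mu$ for some $K_1\ge0$ and $\mu\in[0,\gamma]$, and
\[
m>\max\{1,\mu\}+2(\mu-\lambda).
\]
\end{itemize}
\end{enumerate}
\end{assumptions}

We write $\kappa=2+\nu\in(1,2]$. In case (L) we put $\mu=\gamma$ and $K_1=K_0$, so that the product bound on $K$ holds in both cases. If both alternatives hold, we work in case (M).

\begin{remark}
Under \eqref{eq:sartor}, (A2) holds with $\gamma=2\mu$ and (M) holds with $m=1$. Every kernel satisfying (A2) satisfies (M) with $\mu=\gamma$ and $m=3+\lambda$. Case (L), with $m=1$, covers the first two kernels in \eqref{eq:examples} for every $\lambda\in(0,1]$, the third for $0\le2\mu<1+\lambda$, and the fourth for $\lambda>1/3$. The value $\alpha_0=0$, which the hypotheses of \cite{Sartor} allow, is not treated here.
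\end{remark}

\begin{definition}\label{def:sol}
A \emph{solution} of \eqref{eq:cf} is a nonnegative $f\in C([0,T];X_0)$, bounded in $X_m$, with $f(0)=\fin$ and $M_1(f(t))=M_1(\fin)$ for all $t$, which is regular on $[\tau,T]$ for every $\tau>0$ and satisfies the equation for a.e.\ $t$.
\end{definition}

\begin{theorem}[Well-posedness]\label{thm:wp}
Under Assumptions A, for every $u\in\U$ there is a unique solution $f_u$ in the sense of Definition~\ref{def:sol}. For every $q\ge0$,
\begin{equation}\label{eq:mom}
\|f_u(t)\|_q\le B_q\,t^{-(q-m)_+/\lambda}\qquad(0<t\le T),
\end{equation}
where $B_q$ is independent of $u$ and depends on $K$ only through $K_0$ and $\gamma$.
\end{theorem}

Under \eqref{eq:sartor} all gain and loss terms of $f_u$ are bounded in $X_0$. Thus $f_u$ is a mass-conserving solution in the pointwise sense of \cite[Definition 2.1]{Sartor}, and it is the state considered there. Theorem~\ref{thm:wp} is proved in Section~\ref{sec:wp}.

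We now fix three exponents $p,\delta,\beta$ and a norm $\tn{\cdot}$ on $\Z$.
\begin{itemize}
\item In case (L), choose $\max\{1,\gamma\}-\lambda<p<1$ and $0<\delta<1+\lambda-\gamma$. Set
\[
\tn v=\|v\|_0+[v]_p,\qquad \beta=(\gamma+\delta-1)_+/\lambda .
\]
\item In case (M), choose $p\neq1+\lambda/2-\mu$ such that
\begin{equation}\label{eq:p}
\max\{1,\mu\}-\lambda<p<\min\{1,\ m-\mu,\ m+\lambda-2\mu\}.
\end{equation}
Set $\tn v=\|v\|_p$, $\delta=m-p-\mu$ and $\beta=0$.
\end{itemize}
The interval in \eqref{eq:p} is nonempty. Its left endpoint is below $1$ because $\mu<1+\lambda$, and below $m+\lambda-2\mu$ by (M). It is below $m-\mu$ by the previous inequality if $\mu\ge\lambda$, and because $m\ge1$ if $\mu<\lambda$. In both cases
\[
1-\lambda<p<1,\qquad\delta>0,\qquad0\le\beta<1,\qquad\|v\|_0\le\tn v\le C\|v\|_p .
\]

\subsection{The coagulation and fragmentation operators}

Let $\Q$ be the symmetric bilinear map with $\C f=\frac12\Q(f,f)$. Its weak form is
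\begin{equation}\label{eq:weak}
\langle\varphi,\Q(g,v)\rangle=\iint K(x,y)\,\Delta\varphi(x,y)\,v(x)g(y)\,dx\,dy,\qquad
\Delta\varphi(x,y)=\varphi(x+y)-\varphi(x)-\varphi(y).
\end{equation}
We write $\Q_{K'}$ and $\C_{K'}$ when $K$ is replaced by another symmetric kernel $K'$. Since
\begin{equation}\label{eq:bmom}
\int_0^yx^qb(x,y)\,dx=\frac{\kappa}{\kappa+q-1}\,y^q\qquad(q\ge0),
\end{equation}
we have $\|\F v\|_q\le C\|v\|_{q+\lambda}$. If $n,\theta\ge0$ and $0\le K'\le K\one_{\{x+y>n\}}$, then \eqref{eq:weak} gives
\begin{equation}\label{eq:Q}
\|\Q_{K'}(g,v)\|_q\le C(1+n)^{-\theta}\bigl(\|g\|_{q+\theta+\mu}\|v\|_\mu+\|g\|_\mu\|v\|_{q+\theta+\mu}\bigr).
\end{equation}
The choice $n=\theta=0$ covers $K'=K$. Both $\F$ and $\Q_{K'}$ map arguments in $\X$ into $\Z$. The next two lemmas describe their action on mass tails.

\begin{lemma}\label{lem:F}
Let $v\in\Z$. For $1-\lambda<q<1$ and $r\ge0$,
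\[
\int_0^\infty x^{q-2}\sgn(V_v)V_{\F v}\,dx\le-\alpha_0\frac{q+\lambda-1}{\kappa+q-1}[v]_{q+\lambda},
\qquad \int_0^\infty x^r|\F_gv|\,dx\le C[v]_{r+\lambda}.
\]
\end{lemma}

\begin{proof}
Put $V=V_v$ and $I(x)=\alpha_0x^\kappa\int_x^\infty y^{\lambda-\kappa+1}v(y)\,dy$. Then $\F_gv=\kappa I/x^2$. Since $\int_0^xz\,b(z,y)\,dz=x^\kappa y^{1-\kappa}$ for $y>x$, we also have $V_{\F v}=-I$. As $yv=-V'$, an integration by parts gives
\[
I=\alpha_0x^\lambda V-P,\qquad P(x)=\alpha_0(\kappa-\lambda)\,x^\kappa\int_x^\infty y^{\lambda-\kappa-1}V(y)\,dy .
\]
Recall that $\kappa>1\ge\lambda$. By Fubini's theorem,
\[
\int_0^\infty x^{r-2}|P|\,dx\le\alpha_0\frac{\kappa-\lambda}{\kappa+r-1}[v]_{r+\lambda}\qquad(r\ge0).
\]
Both claims follow.
\end{proof}

\begin{lemma}\label{lem:C}
Let $0<q<1$ and $g,v\in\X$ with $g\ge0$. Then
\begin{equation}\label{eq:Ctail}
[\Q(g,v)]_q\le\frac1{1-q}\iint K(x,y)\min\{x,y\}^q\,|v(x)|\,g(y)\,dx\,dy .
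\end{equation}
If \textup{(L)} holds and $v\in\Z$, then also
\begin{equation}\label{eq:CL}
\int_0^\infty\sgn(v)\Q(g,v)\,dx+\int_0^\infty r^{q-2}\sgn(V_v)V_{\Q(g,v)}\,dr
\le C\|g\|_\gamma\bigl(\|v\|_0+[v]_q\bigr)+C\|g\|_1[v]_\gamma .
\end{equation}
\end{lemma}

\begin{proof}
Taking $\varphi(x)=x\one_{\{x>r\}}$ in \eqref{eq:weak} gives
\begin{equation}\label{eq:VQ}
V_{\Q(g,v)}(r)=\iint K(x,y)\bigl(x\one_{\{x\le r<x+y\}}+y\one_{\{y\le r<x+y\}}\bigr)v(x)g(y)\,dx\,dy .
\end{equation}
Set $D_1=x\int_x^{x+y}r^{q-2}dr$ and $D_2=y\int_y^{x+y}r^{q-2}dr$. Then
\begin{equation}\label{eq:D}
D_1+D_2=\frac{x^q+y^q-(x+y)^q}{1-q}\le\frac{\min\{x,y\}^q}{1-q},
\end{equation}
and \eqref{eq:Ctail} follows.

Now assume (L) and $v\in\Z$. Write $V=V_v$ and $G=K_0(1+x+y)^\gamma$. For $a>0$,
\begin{equation}\label{eq:Lam}
\Lambda(a,y):=\int_a^\infty K(x,y)v(x)\,dx=\frac{K(a,y)V(a)}a+\int_a^\infty\partial_x\Bigl(\frac Kx\Bigr)V\,dx,
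\qquad\Bigl|\partial_x\Bigl(\frac Kx\Bigr)\Bigr|\le\frac{2G}{x^2}.
\end{equation}
The boundary term vanishes as $a\to0$, because $|V(a)|/a\le\int_0^a|v|$.

\textbf{The density.} Take $\varphi=\sgn v$ in \eqref{eq:weak}. Since $(\varphi(x+y)-\varphi(x))v(x)\le0$ and $G\le C((1+y)^\gamma+x^\gamma)$,
\[
\int\sgn(v)\Q(g,v)\,dx\le\int g(y)|\Lambda(0,y)|\,dy\le C\bigl(\|g\|_\gamma[v]_0+\|g\|_0[v]_\gamma\bigr).
\]
Moreover $[v]_0\le\|v\|_0$ by \eqref{eq:tail}.

\textbf{The tail.} By \eqref{eq:VQ}, $V_{\Q(g,v)}(r)=\int g(y)(Y_1+Y_2)\,dy$, where $Y_2=y\one_{\{y\le r\}}\Lambda(r-y,y)$ and
\[
Y_1=\int_{(r-y)_+}^rK(x,y)\,xv(x)\,dx=\one_{\{r>y\}}K(r-y,y)V(r-y)-K(r,y)V(r)+\int_{(r-y)_+}^r\partial_xK\;V\,dx .
\]
Fix $y$, multiply $Y_1$ by $r^{q-2}\sgn V(r)$ and integrate in $r$. The two boundary terms together contribute at most $\int K|V|\,((x+y)^{q-2}-x^{q-2})\,dx\le0$. Therefore
\[
\int r^{q-2}\sgn(V)Y_1\,dr\le\int G\,D_1\,x^{-2}|V|\,dx .
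\]
From \eqref{eq:Lam} and $xy(x+y)^{q-2}\le D_2$ we get
\[
\int r^{q-2}|Y_2|\,dr\le\int G\bigl(xy(x+y)^{q-2}+2D_2\bigr)x^{-2}|V|\,dx\le3\int G\,D_2\,x^{-2}|V|\,dx .
\]
By \eqref{eq:D}, $G(D_1+D_2)\le C((1+y)^\gamma x^q+x^\gamma y^q)$. Integrating against $g(y)$, we bound the second term of \eqref{eq:CL} by $C(\|g\|_\gamma[v]_q+\|g\|_q[v]_\gamma)$.
\end{proof}

\subsection{Estimates for the linearised dynamics}

We call \emph{background} a nonnegative curve $g:(0,T]\to\X$ that is continuous in every $X_q$ and satisfies bounds of the form \eqref{eq:mom}. Constants depend on $g$ only through the numbers $B_q$. For $u\in\U$ and $0<s<T$ we consider regular solutions of
\begin{equation}\label{eq:lin}
\partial_tv=\F v+u\,\Q(g,v)+h\qquad\text{on }[s,T].
\end{equation}
If $v$ takes values in $\Z$, then so does $h$ for a.e.\ $t$.

\begin{proposition}\label{prop:lin}
Under Assumptions A, let $g$ be a background, $v$ a regular solution of \eqref{eq:lin}, and $t\in[s,T]$.
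\begin{enumerate}[label=(\roman*)]
\item If $v$ takes values in $\Z$, then, with $C$ independent of $s$,
\begin{equation}\label{eq:a}
\tn{v(t)}\le C\Bigl(\tn{v(s)}+\int_s^t\tn h\Bigr).
\end{equation}
\item If $q>1$ and $s\ge\tau>0$, then
\begin{align}
\|v(t)\|_q&\le C_\tau\Bigl(\|v(s)\|_q+\int_s^t\|h\|_q\Bigr),\label{eq:b}\\
(t-s)^{1+q/\lambda}\|v(t)\|_q&\le C_\tau\int_s^t\bigl(\|v\|_0+\|h\|_q\bigr).\label{eq:c}
\end{align}
These two bounds hold with the same constants if $K$ is replaced by a symmetric kernel $0\le K'\le K$.
\end{enumerate}
\end{proposition}

The proof uses two lemmas.

\begin{lemma}\label{lem:N}
Let $v$ be a regular solution of \eqref{eq:lin}. Suppose either that $q>1$, or that $1-\lambda<q<1$ and $v$ takes values in $\Z$. There is a norm $N_q$, equivalent to $\|\cdot\|_q$ on $\X$ or on $\Z$ respectively, such that
\begin{equation}\label{eq:N}
\frac d{dt}N_q(v)+c\|v\|_{q+\lambda}\le C\bigl(\|v\|_0+\|g\|_{q+\mu}\|v\|_\mu+\|h\|_q\bigr).
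\end{equation}
The constants are independent of $s$ and depend on $K$ only through its two upper bounds.
\end{lemma}

\begin{proof}
Let $W=1+x^q$. By \eqref{eq:weak},
\begin{equation}\label{eq:sign}
\int W\sgn(v)\Q(g,v)\,dx\le\iint K\,\bigl(W(x+y)-W(x)+W(y)\bigr)|v(x)|\,g(y)\,dx\,dy .
\end{equation}

\textbf{The case $q>1$.} Take $N_q(v)=\int W|v|$. The bracket in \eqref{eq:sign} is at most $C(1+y)^q+Cx^{q-1}y\one_{\{y\le x\}}$. We use the product bound on $K$ for the first term and (A2) for the second. The right-hand side of \eqref{eq:sign} is then at most
\[
C\|g\|_{q+\mu}\|v\|_\mu+C\|g\|_1\|v\|_{q+\gamma-1}.
\]
By \eqref{eq:bmom},
\begin{equation}\label{eq:Fq}
\int W\sgn(v)\F v\,dx\le\alpha_0\int\Bigl(\frac{x^\lambda}{\kappa-1}-\frac{q-1}{\kappa+q-1}\,x^{q+\lambda}\Bigr)|v|\,dx .
\end{equation}
Now $\|g\|_1\le B_1$, and both $\lambda$ and $q+\gamma-1$ are smaller than $q+\lambda$. Hence \eqref{eq:interp} gives \eqref{eq:N}.

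\textbf{The case $q<1$.} Take $N_q(v)=\int W|v|+A[v]_q$ with $A>0$. This is equivalent to $\|v\|_q$ by \eqref{eq:tail}. By \eqref{eq:bmom} and the second bound of Lemma~\ref{lem:F},
\[
\int W\sgn(v)\F v\,dx\le-\alpha_0\int x^{q+\lambda}|v|\,dx+C\|v\|_\lambda+C[v]_{q+\lambda}.
\]
For $A$ large, the first bound of Lemma~\ref{lem:F} cancels the last term. The term $C\|v\|_\lambda$ is absorbed by \eqref{eq:interp}. The bracket in \eqref{eq:sign} is at most $1+2y^q$. Together with \eqref{eq:Ctail}, this bounds the coagulation terms by $C\|g\|_{q+\mu}\|v\|_\mu$.
\end{proof}

\begin{lemma}\label{lem:smooth}
Let $v$ be regular on $[s,T]$, and let $N(t)$ be absolutely continuous and comparable to $\|v(t)\|_q$. Suppose that $N'+c\|v\|_{q+\lambda}\le S$ with $S\ge0$ integrable. Then, for $0\le r\le q$,
\[
(t-s)^{1+(q-r)/\lambda}\|v(t)\|_q\le C\int_s^t\bigl(\|v\|_r+S\bigr).
\]
\end{lemma}

\begin{proof}
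Put $j=1+(q-r)/\lambda$, $\theta=t-s$ and $\xi=1+x$. Then
\[
(\theta^jN)'\le\int\bigl(C\theta^{j-1}\xi^q-c\,\theta^j\xi^{q+\lambda}\bigr)|v|\,dx+T^jS .
\]
The bracket is negative unless $\theta\xi^\lambda\le C/c$. In that case $\theta^{j-1}\xi^q=(\theta\xi^\lambda)^{j-1}\xi^r\le C'\xi^r$. It remains to integrate in time.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lin}]
(i) In case (M), apply Lemma~\ref{lem:N} with $q=p$. By \eqref{eq:p}, $\|g\|_{p+\mu}$ is bounded and $\mu<p+\lambda$. Hence \eqref{eq:interp} gives $\frac d{dt}N_p(v)\le C(N_p(v)+\|h\|_p)$.

In case (L), Lemma~\ref{lem:F} and \eqref{eq:CL} give
\[
\frac d{dt}\tn v+c[v]_{p+\lambda}\le C\bigl([v]_\lambda+[v]_\gamma\bigr)+C\|g\|_\gamma\tn v+\tn h .
\]
Since $\lambda,\gamma<p+\lambda$, \eqref{eq:interp} yields $\frac d{dt}\tn v\le C(1+\|g\|_\gamma)\tn v+\tn h$. The function $\|g(t)\|_\gamma\le Ct^{-(\gamma-1)_+/\lambda}$ is integrable on $(0,T)$ because $\gamma<1+\lambda$. In both cases Gr\"onwall's lemma gives \eqref{eq:a}.

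(ii) On $[\tau,T]$ all moments of $g$ are bounded, and $\mu<q+\lambda$. Thus \eqref{eq:N} and \eqref{eq:interp} give
\[
\frac d{dt}N_q(v)+\frac c2\|v\|_{q+\lambda}\le C_\tau\bigl(\|v\|_0+\|h\|_q\bigr).
\]
Gr\"onwall's lemma gives \eqref{eq:b}, and Lemma~\ref{lem:smooth} with $r=0$ gives \eqref{eq:c}.
\end{proof}

The source terms that we shall meet satisfy the following bound.

\begin{lemma}\label{lem:source}
Let $g$ be a background, $n\ge0$, and let $K'$ be symmetric with $0\le K'\le K\one_{\{x+y>n\}}$. Then
\[
\tn{\C_{K'}g(t)}\le C(1+n)^{-\delta}\,t^{-\beta}.
\]
In particular, $\tn{\C g(t)}\le Ct^{-\beta}$.
\end{lemma}

\begin{proof}
In case (M), use \eqref{eq:Q} with $q=p$ and $\theta=\delta$. In case (L), $K'\le K_0(1+n)^{-\delta}(1+x+y)^{\gamma+\delta}$. Since \eqref{eq:Ctail} needs no regularity of the kernel,
\[
\tn{\C_{K'}g}\le C\iint K'\,\bigl(1+\min\{x,y\}^p\bigr)g(x)g(y)\,dx\,dy\le C(1+n)^{-\delta}\|g\|_{\gamma+\delta}\|g\|_1 .
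\]
Now apply \eqref{eq:mom}.
\end{proof}

\subsection{Well-posedness of the controlled equation}\label{sec:wp}

\begin{proof}[Proof of Theorem~\ref{thm:wp}]
\textbf{Moments.} This step uses only (A1)--(A3). Let $f$ be a solution and $q>1$. We have $\Delta(1+x^q)\le C\max\{x,y\}^{q-1}\min\{x,y\}$, so $\langle1+x^q,\C f\rangle\le CM_1(f)\|f\|_{q+\gamma-1}$. With \eqref{eq:Fq} and \eqref{eq:interp}, this gives
\begin{equation}\label{eq:momode}
\frac d{dt}\int(1+x^q)f\,dx+c\|f\|_{q+\lambda}\le C\|f\|_0 .
\end{equation}
For $q>m$, apply Lemma~\ref{lem:smooth} with $r=m$ and let $s\to0$. We obtain \eqref{eq:mom}, with constants that also depend on $\sup_t\|f(t)\|_m$. In particular, every solution is a background.

If $f$ is regular on all of $[0,T]$, then $\sup_t\|f(t)\|_m\le C\|f(0)\|_m$. For $m>1$ this follows from \eqref{eq:momode}. For $m=1$ it follows from $\frac d{dt}\|f\|_1\le\frac{\alpha_0}{\kappa-1}\|f\|_\lambda\le C\|f\|_1$.

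\textbf{Comparison and uniqueness.} Let $f_1,f_2\in C([0,T];X_0)$ be backgrounds of equal mass, regular on each $[\tau,T]$, with $\partial_tf_i=\F f_i+u\,\C f_i+e_i$. Then $v=f_1-f_2$ takes values in $\Z$ for $t>0$. It solves \eqref{eq:lin} with $g=(f_1+f_2)/2$ and $h=e_1-e_2$. Since $v$ is bounded in $X_m$ and $p<m$, it is continuous in $X_p$ on $[0,T]$. Letting $s\to0$ in \eqref{eq:a}, we get
\begin{equation}\label{eq:comp}
\tn{f_1(t)-f_2(t)}\le C\Bigl(\|f_1(0)-f_2(0)\|_p+\int_0^t\tn{e_1-e_2}\Bigr).
\end{equation}
This proves uniqueness.

\textbf{Existence.} For large $n$ consider the kernel $K^n=K\one_{\{x+y\le n\}}$ and the datum $\theta_n\fin\one_{(0,n]}$, where $\theta_n\to1$ is chosen so that the mass is $M_1(\fin)$. This is the usual truncated problem \cite{Stewart89,BLL}. It is an ordinary differential equation in $L^1(0,n)$ with a locally Lipschitz right-hand side. It conserves mass, and it preserves nonnegativity because the loss rates are bounded. The bound on $\|f\|_1$ from the first step makes its solution $f^n$ global. Extended by zero, $f^n$ is regular on $[0,T]$, so it satisfies \eqref{eq:mom} uniformly in $n$ and $u$.

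The curve $f^n$ solves the equation with kernel $K$ up to the error $e_n=-u\,\C_{K-K^n}f^n$. By Lemma~\ref{lem:source}, $\int_0^T\tn{e_n}\le Cn^{-\delta}$. Hence $(f^n)$ is Cauchy in $C([0,T];X_0)$ by \eqref{eq:comp}. By \eqref{eq:interp} and \eqref{eq:mom}, it converges in $C([\tau,T];X_q)$ for all $\tau>0$ and $q\ge0$. By \eqref{eq:Q}, $e_n\to0$ in $L^\infty(\tau,T;X_q)$. The limit is therefore a solution, and it satisfies \eqref{eq:mom} with the same constants.
\end{proof}

The strict inequality $\gamma<1+\lambda$ is needed. The proof is a gelation argument of the type used in \cite{EMP,ELMP}.

\begin{proposition}[Sharpness]\label{prop:sharp}
Assume \textup{(A1)} and \textup{(A3)}, and let $K=(1+x+y)^{1+\lambda}$. For every sufficiently large constant control $u$, \eqref{eq:cf} has no solution on $[0,T]$. More generally, there is no nonnegative mass-conserving $f$, bounded in $X_1$ and with $\int_0^T\!\iint Kf(x)f(y)<\infty$, that satisfies the time-integrated equation against bounded test functions.
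\end{proposition}

\begin{proof}
A solution in the sense of Definition~\ref{def:sol} has the stated integrability, as one sees by testing with $1$ on $[\tau,T]$ and letting $\tau\to0$. So it suffices to prove the second claim.

Let $q=1-\lambda$ and $\varphi_R=1+\min\{x,R\}^q$. Then $\Delta\varphi_R\le0$. By \eqref{eq:bmom}, $\langle\varphi_R,\F f\rangle\le C\|f\|_1$ uniformly in $R$. As $R\to\infty$,
\[
-\Delta\varphi_R\to1+x^q+y^q-(x+y)^q\ge1+(2-2^q)\min\{x,y\}^q\ge c\,(1+\min\{x,y\})^q .
\]
Also $K(x,y)(1+\min\{x,y\})^q\ge(1+x)(1+y)$. Testing with $\varphi_R$ and using Fatou's lemma, we find
\[
c\,u\int_0^T\|f\|_1^2\,dt\le2\|\fin\|_1+C\int_0^T\|f\|_1\,dt ,
\]
where $c$ and $C$ depend only on $\alpha$ and $b$. Mass conservation gives $\|f\|_1\ge\varrho:=M_1(\fin)>0$. Thus $(cu\varrho-C)\varrho T\le2\|\fin\|_1$ whenever $cu\varrho\ge C$, which is impossible for large $u$.
\end{proof}

\section{Optimal control and stability}\label{sec:oc}

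From now on $k>1$ is fixed and $\psi:X_k\to\R$. This includes the terminal costs of \cite{Sartor}: a cost on $X_1$ restricts to $X_k$ and keeps each of the continuity and differentiability properties used below.

\begin{theorem}[Existence of optimal controls]\label{thm:ex}
Under Assumptions A, if $\psi$ is lower semi-continuous for the norm of $X_k$, then \eqref{eq:ocp} has a solution.
\end{theorem}

For $n\ge1$, let $K_n$ be a bounded, measurable and symmetric kernel with $0\le K_n\le K$ and $K_n=K$ on $\{x+y\le n\}$. It satisfies (M) with $\mu=0$. Denote by $f_u^n$ and $J_n$ the corresponding state and cost.

\begin{theorem}[Stability under truncation]\label{thm:stab}
Under Assumptions A, if $\psi$ is continuous on $X_k$, then $J_n\to J$ uniformly on $\U$. If $\psi$ is Lipschitz on bounded sets, then $\sup_\U|J_n-J|\le Cn^{-\delta}$. Every weak accumulation point of a sequence of minimisers of $J_n$ minimises $J$. If $w>0$, the corresponding subsequence converges strongly in $L^2(0,T)$.
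\end{theorem}

Both theorems follow from continuity properties of the control-to-state map, which we prove first.

\subsection{Continuous dependence}

\begin{proposition}\label{prop:dep}
Under Assumptions A, let $q>1$ and $0<\tau\le T$.
\begin{enumerate}[label=(\roman*)]
\item For $u,\tilde u\in\U$ and $v=f_{\tilde u}-f_u$,
\[
\tn{v(t)}\le C\int_0^t|\tilde u-u|\,s^{-\beta}ds,\qquad
\sup_{[\tau,T]}\|v\|_q\le C_\tau\int_0^T|\tilde u-u|\,s^{-\beta}ds .
\]
\item If $u_n\in\U$ and $u_n\rightharpoonup u$ in $L^2(0,T)$, then $f_{u_n}(T)\to f_u(T)$ in $X_q$.
\item $\sup_{u\in\U}\|f_u^n(T)-f_u(T)\|_q\le Cn^{-\delta}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The difference solves
\begin{equation}\label{eq:diff}
\partial_tv=\F v+\tilde u\,\Q(g,v)+(\tilde u-u)\,\C f_u,\qquad g=\tfrac12(f_u+f_{\tilde u}).
\end{equation}
The first bound follows from \eqref{eq:comp} and Lemma~\ref{lem:source}. The second follows from the first and \eqref{eq:c} with $s=\tau/2$, since $\C f_u$ is bounded in $X_q$ on $[\tau/2,T]$.

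(ii) Fix $\tau\in(0,T)$, and let $\tilde u_n$ equal $u$ on $(0,\tau)$ and $u_n$ on $(\tau,T)$. By (i), $\|f_{u_n}(T)-f_{\tilde u_n}(T)\|_q\le C\tau^{1-\beta}$ with $C$ independent of $\tau$. Also by (i), $v_n=f_{\tilde u_n}-f_u$ vanishes at time $\tau$. Set
\[
z_n(t)=\int_\tau^t(u_n-u)\,\C f_u\,ds .
\]
The primitives of $u_n-u$ vanishing at $\tau$ tend to zero uniformly, and $\C f_u$ is regular on $[\tau,T]$. An integration by parts shows that $z_n\to0$ in $C([\tau,T];X_r)$ for every $r$.

By \eqref{eq:diff}, $v_n-z_n$ solves \eqref{eq:lin} on $[\tau,T]$ with control $u_n$, background $g_n=(f_u+f_{\tilde u_n})/2$, zero datum and source $\F z_n+u_n\Q(g_n,z_n)$. This source tends to zero in $L^\infty(\tau,T;X_q)$. By \eqref{eq:b}, $v_n(T)\to0$ in $X_q$. Hence $\limsup_n\|f_{u_n}(T)-f_u(T)\|_q\le C\tau^{1-\beta}$, and $\tau$ is arbitrary.

(iii) By Theorem~\ref{thm:wp}, $f_u^n$ satisfies \eqref{eq:mom} uniformly in $n$ and $u$. It solves the equation with kernel $K$ up to the error $e=-u\,\C_{K-K_n}f_u^n$. Lemma~\ref{lem:source} and \eqref{eq:comp} give $\sup_t\|f_u^n-f_u\|_0\le Cn^{-\delta}$. On $[T/2,T]$ we have $\|e\|_q\le Cn^{-\delta}$ by \eqref{eq:Q}. We conclude with \eqref{eq:c}.
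\end{proof}

\subsection{Proofs of existence and stability}

\begin{proof}[Proof of Theorem~\ref{thm:ex}]
The set $\U$ is weakly sequentially compact. The running cost is weakly lower semi-continuous. By Proposition~\ref{prop:dep}(ii), $u\mapsto\psi(f_u(T))$ is weakly sequentially lower semi-continuous. Hence $J$ attains its infimum.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
By Proposition~\ref{prop:dep}(ii), the set $\{f_u(T):u\in\U\}$ is compact in $X_k$. The uniform convergence and its rate then follow from Proposition~\ref{prop:dep}(iii).

Let $u_n$ minimise $J_n$, and suppose that $u_n\rightharpoonup u^\star$ along a subsequence. Uniform convergence gives $J(u_n)\to\min J$, so $u^\star$ is a minimiser by lower semi-continuity. Since $\psi(f_{u_n}(T))\to\psi(f_{u^\star}(T))$, the running costs converge too. If $w>0$, this means $\|u_n-1\|_{L^2}\to\|u^\star-1\|_{L^2}$, and the convergence is strong.
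\end{proof}

\section{First-order analysis and necessary optimality conditions}

For $u\in\U$ let $\A_u(t)z=\F z+u(t)\Q(f_u(t),z)$. The adjoint equation $-\partial_t\varphi=\A_u^*\varphi$ reads formally
\[
-\partial_t\varphi(t,x)=\alpha(x)\Bigl(\int_0^xb(y,x)\varphi(t,y)\,dy-\varphi(t,x)\Bigr)+u(t)\int_0^\infty K(x,y)\,\Delta\varphi(t,x,y)\,f_u(t,y)\,dy .
\]
An \emph{adjoint state} with terminal value $\varphi_T\in X_k^*$ is a weak-$*$ continuous map $\varphi:(0,T]\to X_k^*$, bounded on each $[\tau,T]$, such that
\begin{equation}\label{eq:adj}
\langle\varphi(t),z\rangle=\langle\varphi_T,z\rangle+\int_t^T\langle\varphi(s),\A_u(s)z\rangle\,ds\qquad(z\in\X,\ 0<t\le T).
\end{equation}
The two main results of the paper are the following.

\begin{theorem}[First-order expansion of the cost]\label{thm:grad}
Let Assumptions A hold, and let $\psi$ be Fr\'echet differentiable on $X_k$. For each $u\in\U$ there is a unique adjoint state $\varphi_u$ with terminal value $D\psi(f_u(T))$. Set
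\[
\sigma_u(t)=\langle\varphi_u(t),\C f_u(t)\rangle,\qquad\nabla J(u)=w(u-1)+\sigma_u .
\]
\begin{enumerate}[label=(\roman*)]
\item The function $\sigma_u$ is locally Lipschitz on $(0,T]$ and is $O(t^{-\beta})$, hence integrable. If $u+\varepsilon d\in\U$ for all small $\varepsilon>0$, then $d\in L^\infty(0,T)$ and
\[
J(u+\varepsilon d)=J(u)+\varepsilon\int_0^T\nabla J(u)\,d\,dt+o(\varepsilon).
\]
\item In case \textup{(M)}, $\sigma_u$ is bounded. Moreover, as $\tilde u\to u$ in $L^2(0,T)$ with $\tilde u\in\U$,
\[
J(\tilde u)=J(u)+\langle\nabla J(u),\tilde u-u\rangle_{L^2}+o(\|\tilde u-u\|_{L^2}).
\]
\item In case \textup{(M)}, if $D\psi$ is Lipschitz on bounded subsets of $X_k$, there is a constant $L$, independent of $w$, such that
\[
\|\sigma_{\tilde u}-\sigma_u\|_{L^2}\le L\|\tilde u-u\|_{L^2}\qquad(u,\tilde u\in\U).
\]
In particular, $\nabla J:\U\to L^2(0,T)$ is Lipschitz continuous.
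\end{enumerate}
\end{theorem}

As in \cite{Sartor}, the reduced Hamiltonian is $H(f,\varphi,\omega)=\frac w2(\omega-1)^2+\omega\langle\varphi,\C f\rangle$. It is defined here for $f\in\X$ and $\varphi\in X_k^*$.

\begin{theorem}[Pontryagin minimum principle]\label{thm:pmp}
Let Assumptions A hold, and let $\psi$ be Fr\'echet differentiable on $X_k$. If $u^\star\in\U$ is locally optimal in the $L^2(0,T)$ topology, then for a.e.\ $t$,
\[
H\bigl(f_{u^\star}(t),\varphi_{u^\star}(t),u^\star(t)\bigr)=\min_{\omega\in[u_{\min},u_{\max}]}H\bigl(f_{u^\star}(t),\varphi_{u^\star}(t),\omega\bigr).
\]
If $w>0$ and $P$ denotes the projection onto $[u_{\min},u_{\max}]$, then
\[
u^\star(t)=P\Bigl(1-\frac1w\langle\varphi_{u^\star}(t),\C f_{u^\star}(t)\rangle\Bigr)\qquad\text{for a.e. }t,
\]
and $u^\star$ has a representative that is locally Lipschitz on $(0,T]$.
\end{theorem}

We first construct the adjoint state. We then prove an estimate needed for the quadratic remainder in case (M), and finally the two theorems.

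\subsection{The adjoint equation}

\begin{proposition}\label{prop:adj}
Under Assumptions A, for $u\in\U$ and $\varphi_T\in X_k^*$ there is a unique adjoint state $\varphi$. It satisfies
\begin{align}
\|\varphi(t)\|_{X_k^*}&\le C_\tau\|\varphi_T\|_{X_k^*}&&(0<\tau\le t\le T),\label{eq:adj1}\\
|\langle\varphi(t),z\rangle|&\le C\|\varphi_T\|_{X_k^*}\tn z&&(z\in\Z,\ 0<t\le T/2).\label{eq:adj2}
\end{align}
For $s>0$ and every regular curve $v$ on $[s,T]$,
\begin{equation}\label{eq:dual}
\langle\varphi_T,v(T)\rangle-\langle\varphi(s),v(s)\rangle=\int_s^T\langle\varphi,\partial_tv-\A_uv\rangle\,dt .
\end{equation}
\end{proposition}

\begin{proof}
\textbf{Duality.} Let $\varphi$ be any adjoint state. The left-hand side of \eqref{eq:dual} equals
\[
\langle\varphi_T-\varphi(s),v(s)\rangle+\int_s^T\langle\varphi_T,\partial_tv(r)\rangle\,dr .
\]
Apply \eqref{eq:adj} with $z=v(s)$ and with $z=\partial_tv(r)$. The expression becomes
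\[
\int_s^T\langle\varphi,\partial_tv\rangle\,dt-\int_s^T\Bigl\langle\varphi(t),\A_u(t)\Bigl(v(s)+\int_s^t\partial_tv(r)\,dr\Bigr)\Bigr\rangle dt ,
\]
which is the right-hand side of \eqref{eq:dual}. Fubini's theorem applies because $\A_u(t):X_{k+2}\to X_k$ is uniformly bounded on $[s,T]$.

\textbf{The forward problem and uniqueness.} Let $z\in\X$ and $s\ge\tau>0$. The operators $\A^n(t)=\F+u(t)\Q_{K^n}(f_u(t),\cdot)$, where $K^n=K\one_{\{x+y\le n\}}$, are bounded on $L^1(0,n)$ uniformly in $t$. Let $\Phi_n$ be their evolution family. Set $z_n=z\one_{(0,n]}$ and $\zeta_n(t)=\Phi_n(t,s)z_n$.

By \eqref{eq:b} for the kernel $K^n$, we have $\|\zeta_n(t)\|_q\le C_\tau\|z\|_q$ for all $q>1$. The curve $\zeta_n$ also solves \eqref{eq:lin} for the kernel $K$, with $g=f_u$ and $h=-u\,\Q_{K-K^n}(f_u,\zeta_n)$. By \eqref{eq:Q}, this source is $O(1/n)$ in every $L^\infty(s,T;X_q)$. By \eqref{eq:b}, $(\zeta_n)$ is Cauchy in every $C([s,T];X_q)$. Its limit $\zeta$ is a regular solution of $\partial_t\zeta=\A_u\zeta$ with $\zeta(s)=z$. By \eqref{eq:dual}, every adjoint state satisfies
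\begin{equation}\label{eq:rep}
\langle\varphi(s),z\rangle=\langle\varphi_T,\zeta(T)\rangle .
\end{equation}
Since $\X$ is dense in $X_k$, this proves uniqueness.

\textbf{Existence.} Define $\varphi(s)$ by \eqref{eq:rep}, and define $\varphi_n(s)$ in the same way with $\zeta_n$ in place of $\zeta$. Both extend to elements of $X_k^*$ satisfying \eqref{eq:adj1}, and $\varphi_n(s)\to\varphi(s)$ weakly-$*$. Since $\partial_s\Phi_n(T,s)=-\Phi_n(T,s)\A^n(s)$,
\[
\langle\varphi_n(t),z\rangle=\langle\varphi_T,z_n\rangle+\int_t^T\langle\varphi_n(s),\A^n(s)z_n\rangle\,ds .
\]
By \eqref{eq:Q} and the bound on $\F$, $\A^n(s)z_n\to\A_u(s)z$ in $X_k$, uniformly on $[t,T]$. Dominated convergence gives \eqref{eq:adj}. Weak-$*$ continuity follows from \eqref{eq:adj}, \eqref{eq:adj1} and density.

\textbf{The bound on $\Z$.} If $z\in\Z$ and $s\le T/2$, then $\zeta$ takes values in $\Z$. Using \eqref{eq:c} on $[T/2,T]$ and then \eqref{eq:a}, we get
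\[
\|\zeta(T)\|_k\le C\sup_{[T/2,T]}\|\zeta\|_0\le C\tn z .
\]
With \eqref{eq:rep}, this is \eqref{eq:adj2}.
\end{proof}

\begin{remark}
Under \eqref{eq:sartor}, the adjoint state stays in the space used in \cite{Sartor}. Indeed, \eqref{eq:sign} and \eqref{eq:Fq} remain valid for $W=1+x$, and give $\frac d{dt}\|\zeta\|_1\le C(1+\|f_u\|_{1+\mu})\|\zeta\|_1$. Since $\|f_u(t)\|_{1+\mu}\le Ct^{-\mu/\lambda}$ is integrable, $\varphi$ is bounded in $X_1^*$ on $(0,T]$ whenever $\varphi_T\in X_1^*$.
\end{remark}

\subsection{A square-integrable estimate for the increments}

\begin{lemma}\label{lem:L2}
In case \textup{(M)}, for all $u,\tilde u\in\U$,
\[
\|f_{\tilde u}-f_u\|_{L^2(0,T;X_{p+\mu})}\le C\|\tilde u-u\|_{L^2}.
\]
\end{lemma}

\begin{proof}
Let $v$ and $g$ be as in \eqref{eq:diff}, and put $q=\max\{p,\ p+\mu-\lambda/2\}$. By the choice of $p$,
\[
q>1-\lambda,\qquad q\ne1,\qquad q\le p+\mu<m,\qquad q+\mu<m+\lambda/2 .
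\]
The last inequality and \eqref{eq:mom} show that $\|g\|_{q+\mu}$ and $\|f_u\|_{q+\mu}$ are bounded in $L^2(0,T)$. By \eqref{eq:Q}, so is $\|\C f_u\|_q$. Also $\|v(s)\|_q\to0$ as $s\to0$, because $q<m$. Integrating \eqref{eq:N} for the equation \eqref{eq:diff}, we obtain
\[
\sup_{(0,T]}\|v\|_q+\int_0^T\|v\|_{q+\lambda}\,dt\le C\bigl(\|v\|_{L^2(0,T;X_\mu)}+\|\tilde u-u\|_{L^2}\bigr).
\]
Since $p+\mu\le q+\lambda/2$, the Cauchy--Schwarz inequality gives $\|v\|_{p+\mu}^2\le\|v\|_q\|v\|_{q+\lambda}$. Hence
\[
\|v\|_{L^2(0,T;X_{p+\mu})}\le C\bigl(\|v\|_{L^2(0,T;X_\mu)}+\|\tilde u-u\|_{L^2}\bigr).
\]
The left-hand side is finite because $p+\mu<m$. Now use $\|v\|_\mu\le\varepsilon\|v\|_{p+\mu}+C_\varepsilon\|v\|_0$ and absorb the first term. The second is controlled by Proposition~\ref{prop:dep}(i), where $\beta=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:grad}}

\begin{proof}
Write $f=f_u$, $\varphi_T=D\psi(f(T))$, and let $\varphi=\varphi_u$ be given by Proposition~\ref{prop:adj}. Put $\Psi(u)=\psi(f_u(T))$. The running cost is quadratic, so only $\Psi$ needs to be expanded.

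\textbf{The function $\sigma_u$.} Since $\C f(t)\in\Z$, \eqref{eq:adj2} and Lemma~\ref{lem:source} give $\sigma_u(t)=O(t^{-\beta})$ on $(0,T/2]$. On each $[\tau,T]$ the curve $\C f$ is regular, and
\[
\sigma_u(t)-\sigma_u(s)=\langle\varphi(t),\C f(t)-\C f(s)\rangle+\langle\varphi(t)-\varphi(s),\C f(s)\rangle .
\]
By \eqref{eq:adj1} and \eqref{eq:adj}, both terms are $O(|t-s|)$ there.

\textbf{An exact identity.} For $\tilde u\in\U$, the difference $v=f_{\tilde u}-f$ satisfies
\[
\partial_tv=\A_uv+(\tilde u-u)\,\C f+R,\qquad R=(\tilde u-u)\,\Q(f,v)+\tilde u\,\C v .
\]
By \eqref{eq:dual}, for every $s>0$,
\begin{equation}\label{eq:id}
\langle\varphi_T,v(T)\rangle=\langle\varphi(s),v(s)\rangle+\int_s^T(\tilde u-u)\,\sigma_u\,dt+\int_s^T\langle\varphi,R\rangle\,dt .
\end{equation}

\textbf{Proof of (i).} The direction $d$ is bounded because $\U$ is bounded in $L^\infty$. Fix $\tau\in(0,T)$ and take $\tilde u=u+\varepsilon d\one_{(\tau,T)}$, which lies in $\U$. By Proposition~\ref{prop:dep}(i), $v(\tau)=0$ and $v=O_\tau(\varepsilon)$ in every $L^\infty(\tau,T;X_q)$. Hence $R=O_\tau(\varepsilon^2)$ in $L^\infty(\tau,T;X_k)$. The same proposition gives
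\[
\|f_{u+\varepsilon d}(T)-f_{\tilde u}(T)\|_k\le C\varepsilon\|d\|_{L^\infty}\tau^{1-\beta},
\]
with $C$ independent of $\tau$. Using \eqref{eq:id} with $s=\tau$ and the bound on $\sigma_u$, we conclude that
\[
\limsup_{\varepsilon\downarrow0}\Bigl|\frac1\varepsilon\langle\varphi_T,f_{u+\varepsilon d}(T)-f(T)\rangle-\int_0^T\sigma_u\,d\,dt\Bigr|\le C\|\varphi_T\|_{X_k^*}\|d\|_{L^\infty}\tau^{1-\beta}.
\]
Let $\tau\to0$. Since $\|f_{u+\varepsilon d}(T)-f(T)\|_k=O(\varepsilon)$, the differentiability of $\psi$ gives (i).

\textbf{Proof of (ii).} In case (M) we have $\beta=0$, so $\sigma_u$ is bounded. Let $\tilde u\in\U$ be arbitrary, and put $\eta=\|\tilde u-u\|_{L^2}$. By \eqref{eq:Q} and $p+\mu<m$,
\[
\|R\|_p\le C\bigl(|\tilde u-u|\,\|v\|_{p+\mu}+\|v\|_{p+\mu}^2\bigr).
\]
Lemma~\ref{lem:L2} gives $\int_0^{T/2}\|R\|_p\,dt\le C\eta^2$. On $[T/2,T]$, Proposition~\ref{prop:dep}(i) gives $\|v\|_q\le C\eta$ for every $q$, so $\int_{T/2}^T\|R\|_k\,dt\le C\eta^2$.

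Both $R$ and $v$ take values in $\Z$, and $\|v(s)\|_p\to0$ as $s\to0$. We use \eqref{eq:adj2} on $(0,T/2]$ and \eqref{eq:adj1} on $[T/2,T]$, and let $s\to0$ in \eqref{eq:id}. This gives
\begin{equation}\label{eq:quad}
\bigl|\langle\varphi_T,v(T)\rangle-\langle\sigma_u,\tilde u-u\rangle_{L^2}\bigr|\le C\|\varphi_T\|_{X_k^*}\,\eta^2 .
\end{equation}
As $\|v(T)\|_k\le C\eta$, assertion (ii) follows.

\textbf{Proof of (iii).} In this step norms and scalar products are those of $L^2(0,T)$. The final states lie in a fixed ball of $X_k$, on which $D\psi$ is bounded and Lipschitz. By \eqref{eq:quad}, there is $L_0$ such that
\begin{equation}\label{eq:E}
|E(u,\tilde u)|\le L_0\|\tilde u-u\|^2\quad(u,\tilde u\in\U),\qquad
E(u,\tilde u):=\Psi(\tilde u)-\Psi(u)-\langle\sigma_u,\tilde u-u\rangle .
\end{equation}
We adapt the classical argument for the converse of Taylor's theorem, taking into account that $\U$ has empty interior in $L^2$. It rests on the identity
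\[
\langle\sigma_{a_2}-\sigma_{a_1},a_3-a_2\rangle=E(a_1,a_3)-E(a_1,a_2)-E(a_2,a_3)\qquad(a_1,a_2,a_3\in\U).
\]
Let $\U^\circ$ be the interior of $\U$ in $L^\infty$. Take distinct $u,\tilde u\in\U^\circ$ and $d\in L^\infty$ with $\|d\|=1$. Put $u_j=u+\frac jN(\tilde u-u)$ and $\ell=\|\tilde u-u\|/N$. For large $N$, all the controls $u_j+\ell d$ with $0\le j\le N$ lie in $\U$. The identity applied to $(u_j,u_{j+1},u_{j+1}+\ell d)$ gives
\[
\ell\,\langle\sigma_{u_{j+1}}-\sigma_{u_j},d\rangle\le(4+1+1)L_0\,\ell^2 .
\]
Summing over $j$ and taking the supremum over $d$, we obtain $\|\sigma_{\tilde u}-\sigma_u\|\le6L_0\|\tilde u-u\|$ on $\U^\circ$.

Since $\U^\circ$ is $L^2$-dense in $\U$, the restriction of $\sigma$ to $\U^\circ$ has a $6L_0$-Lipschitz extension $\hat\sigma$ to $\U$. As $\Psi$ is continuous, \eqref{eq:E} also holds with $\hat\sigma$ in place of $\sigma$. Subtracting, we get $|\langle\hat\sigma_u-\sigma_u,\tilde u-u\rangle|\le2L_0\|\tilde u-u\|^2$. Replace $\tilde u$ by $u+\varepsilon(\tilde u-u)$ and let $\varepsilon\downarrow0$. This shows that $\hat\sigma_u-\sigma_u$ is orthogonal to $\U-u$, whose linear span is $L^\infty(0,T)$. Hence $\hat\sigma=\sigma$, and (iii) holds with $L=6L_0$.
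\end{proof}

\subsection{Proof of Theorem~\ref{thm:pmp}}

\begin{proof}
With Theorem~\ref{thm:grad} available, the argument is the standard one, as in \cite{Sartor}. For $u\in\U$, the controls $u^\star+\varepsilon(u-u^\star)$, $0<\varepsilon\le1$, lie in $\U$ and tend to $u^\star$. Local optimality and Theorem~\ref{thm:grad}(i) give
\begin{equation}\label{eq:VI}
\int_0^T\nabla J(u^\star)\,(u-u^\star)\,dt\ge0 .
\end{equation}
Choose $u$ equal to $\omega\in\{u_{\min},u_{\max}\}$ on an arbitrary measurable set, and to $u^\star$ elsewhere. For a.e.\ $t$ we obtain
\[
\bigl(w(u^\star(t)-1)+\sigma_{u^\star}(t)\bigr)\bigl(\omega-u^\star(t)\bigr)\ge0
\]
at both endpoints, and hence for all $\omega\in[u_{\min},u_{\max}]$. This is the optimality condition for the convex function $\omega\mapsto H(f_{u^\star}(t),\varphi_{u^\star}(t),\omega)$ at $u^\star(t)$. If $w>0$, the unique minimiser is $P(1-\sigma_{u^\star}(t)/w)$. It is locally Lipschitz on $(0,T]$ by Theorem~\ref{thm:grad}(i).
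\end{proof}

\begin{remark}
Under the hypotheses of Theorem~\ref{thm:grad}(iii), $\langle\nabla J(\tilde u)-\nabla J(u),\tilde u-u\rangle_{L^2}\ge(w-L)\|\tilde u-u\|_{L^2}^2$. If $w>L$, then \eqref{eq:VI} has at most one solution. In that case the optimal control is unique, and the minimum principle is also sufficient for optimality.
\end{remark}

\section{Conclusion and perspectives}

For power-law fragmentation with $\alpha_0>0$ and $0<\lambda\le1$, the gradient formula and the minimum principle for \eqref{eq:ocp} hold for coagulation kernels of any growth order $\gamma<1+\lambda$, under either the derivative bound (L) or the moment condition (M). This range of $\gamma$ is optimal for mass-conserving dynamics with an arbitrary bound $u_{\max}$.

The following questions are not settled here.
\begin{enumerate}[label=(\alph*)]
\item \textbf{Moment conditions.} We do not claim that the exponent in (M) is optimal. Nor do we know whether the gradient is Lipschitz in $L^2$ under (L) alone.
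\item \textbf{Other coefficients.} Kernels that are singular at zero size, such as the Brownian kernel, are not covered. Lemma~\ref{lem:F} also uses the power-law form of $\alpha$ and $b$.
\item \textbf{Control of gelation.} For $\gamma\ge1+\lambda$ the control can cause a loss of mass. Differences of states then need not lie in $\Z$, and a different adjoint theory is needed.
\end{enumerate}

\end{document}
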